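\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Thompson Sampling for Combinatorial Sleeping Semi-bandits\\ with Nearly Clairvoyant Fairness in Every Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider combinatorial sleeping semi-bandits with fairness constraints (CSMAB-F), where at most $m$ of $N$ arms are pulled per round and arm $i$ is owed $k_it$ pulls by round $t$. Since arms sleep, some debt is unavoidable. Let $B_t^*$ be the least expected peak debt up to round $t$ of a clairvoyant scheduler, which sees all availability sets in advance and ignores rewards. We design a Thompson Sampling (TS) algorithm, \emph{TS-Shadow}, that knows neither the availability distribution nor the mean rewards. We prove that, with high probability, it keeps every debt below $\widetilde O(B_t^*+m)$ in every round $t\le T$. Its time-averaged regret is $\widetilde O(\sqrt{mNT}/T)$, the optimal order even without fairness constraints. Both bounds hold on every feasible instance and hide only powers of $\ln(NT)$. Finally, we give an instance where TS-Shadow has debt polylogarithmic in $N$, while TS with virtual queues has debt $\Omega(N)$ however it is tuned. The results are information-theoretic: the running time of TS-Shadow is exponential in $N$.
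\end{abstract}

\section{Introduction}

This paper concerns the combinatorial sleeping \emph{multi-armed bandit (MAB)} with fairness constraints (CSMAB-F)~\cite{li}. In each round a random subset of $N$ arms is available. An agent pulls at most $m$ of them and observes their rewards, and each arm $i$ is entitled to a fraction $k_i$ of the rounds. The arms may be workers who were promised a share of the tasks, or wireless users who were promised a share of the slots. What such an arm experiences is its \emph{debt}: the number of promised pulls that it has not yet received.

Huang, Xu, Hu, Wang and Pan~\cite{huang} proposed TSCSF-B, which adds each debt, divided by a parameter $\eta$, to a \emph{Thompson Sampling (TS)} index. Its fairness guarantee is asymptotic, like that of the algorithm in~\cite{li}. They close by asking how to obtain both fairness and high rewards for any given horizon $T$.

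Zero debt in every round is impossible, because an arm may be asleep when its turn comes. The unavoidable debt depends on the instance and ranges from $O(1)$ to order $\sqrt T$. We therefore compare, instance by instance, with the fairest schedule in hindsight. A learner has three handicaps against this benchmark. It does not see the future, it does not know the availability distribution, which can have $2^N$ atoms, and it must also learn and collect rewards. We show that all three together cost little.
\begin{itemize}
\item Our algorithm, TS-Shadow, matches the clairvoyant debt in every round up to a polylogarithmic factor and an additive $\widetilde O(m)$ (Theorem~\ref{thm:fair}). Availabilities may be arbitrarily correlated across arms, and the constraints may lie on the boundary of the feasible region.
\item The same algorithm has time-averaged regret $\widetilde O(\sqrt{mNT}/T)$ against the best policy that is only fair in the long run (Theorem~\ref{thm:regret}). Up to the stated losses, there is no tradeoff between debt and worst-case regret.
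\item Tuning $\eta$ cannot achieve this. On an instance with $m=1$ and polylogarithmic clairvoyant debt, TSCSF-B has debt $\Omega(N)$ for every $\eta$ (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:results} states its guarantees with proof sketches, Section~\ref{sec:eval} evaluates them on concrete instances, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{sec:app}.

\section{Related Works}\label{sec:related}

CSMAB-F was introduced in~\cite{li}, where upper confidence bounds were combined with the virtual queues of~\cite{neely}. When all arms are always available and $m=1$, the authors of~\cite{patil} obtained bounded debt in every round. For general constraints with a known Slater margin $\delta$, the algorithm of~\cite{liu} has cumulative regret $\widetilde O(\sqrt T)$ with a coefficient that grows as $1/\delta$. With $N$ constraints, its expected violation is $\widetilde O(N^{3.5}/\delta+N^3/\delta^2)$ and eventually zero. These bounds are void when $\delta=0$, and they are not relative to the best debt possible on the instance. Without fairness constraints, a Gaussian variant of TS was recently shown to have cumulative regret $\widetilde O(\sqrt{mNT})$ with sleeping arms~\cite{hhp}.

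The closest results on debt come from balanced allocation. For a known $d$-regular, $\kappa$-edge-connected graph, Bansal and Feldheim~\cite{bf} assign random edges to endpoints so that the loads differ by $(d/\kappa)\,\mathrm{polylog}\,N$. Sharper bounds, and an account of polynomial lower bounds for the greedy rule, appear in~\cite{oke}. This is the case of known availability, $m=1$, two available arms, equal $k_i$ and no rewards. Competitive ratios for load balancing with known and unknown arrival distributions are studied in~\cite{bpss,tight}. They compare maximum loads, which grow linearly in time, whereas we compare deviations from the targets.

We borrow several tools. The use of R\"acke's decomposition~\cite{racke} for allocation is due to~\cite{bf}. Greedily minimizing a potential that an unknown stationary policy would keep small is the method of~\cite{devanur}, and our version uses the product weights of~\cite{prod}. We also use dyadic bookkeeping as in~\cite{dwork}, cross-fitting as in~\cite{dml}, and the idea of charging missed pulls to actual pulls from~\cite{ag}. The main new steps are a cut inequality extracted from the clairvoyant schedule and a way to learn a policy satisfying it from few samples. We know of no earlier guarantee relative to the clairvoyant debt for general unknown availability distributions.

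\section{Problem Formulation}\label{sec:problem}

We use the model of~\cite{li,huang}. The arm set is $\mathcal N=\{1,\dots,N\}$ and $1\le m\le N$. In round $t=0,\dots,T-1$, the agent observes $Z(t)\subseteq\mathcal N$, drawn independently from an unknown distribution $P_Z$. It pulls a set $A(t)\subseteq Z(t)$ of at most $m$ arms. Each pulled arm $i$ reveals an independent Bernoulli reward $X_i(t)$ with unknown mean $u_i$ and pays $w_iX_i(t)$. The weights are known, and we scale them so that $w_i\in[0,1]$.

Extra pulls harm neither reward nor fairness. So we define an \emph{action} for $Z$ as the indicator vector $x$ of a subset of $Z$ of size $\min\{m,|Z|\}$. A \emph{rule} is a randomized map from availability sets to actions, and its \emph{mean} is $\E x$ under $P_Z$. The known vector $k\in[0,1]^N$ is \emph{feasible} if some rule has mean at least $k$, which we assume throughout. Let $A^*(t)$ be the set chosen by the most rewarding such rule. The \emph{time-averaged regret} is
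\[
\mathcal R(T):=\frac1T\,\E\sum_{t=0}^{T-1}\Big(\sum_{i\in A^*(t)}w_iu_i-\sum_{i\in A(t)}w_iu_i\Big).
\]

Let $h_i(t)$ count the pulls of arm $i$ before round $t$, and put
\[
D_i(t):=k_it-h_i(t),\qquad Q_i(t):=\max\{D_i(t),0\}.
\]
The debt $Q_i(t)$ is exactly the virtual queue of~\cite{huang}. For a sequence of $n$ availability sets, let $\OPT$ be the minimum of $\max_{t\le n}\max_iQ_i(t)$ over all sequences of actions. The \emph{clairvoyant debt} is
\[
B_n^*:=\E\,\OPT\big(Z(0),\dots,Z(n-1)\big).
\]
It is nondecreasing in $n$. Every algorithm, whatever it knows, has expected peak debt at least $B_n^*$ over $n$ rounds.

\section{Thompson Sampling with a Shadow Scheduler (TS-Shadow)}\label{sec:alg}

There are two difficulties. First, a small debt may require moving service along long chains of arms before any of them is in debt, and these chains depend on $P_Z$. Second, a schedule that does so may be far from optimal in reward.

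For the first difficulty we use a \emph{shadow scheduler}, which sees only the availability sets and proposes an action in each round. Let $\Lambda$ be the least power of two that is at least $C_0\ln(2NT)$, for a large absolute constant $C_0$. Starting from an arbitrary rule $\rho_0$, the shadow learns rules $\rho_1,\rho_2,\dots$. Step $l$ (Lemma~\ref{lem:learn} with $n=2^l$) reads the next $\Lambda^52^l$ sets in the record of past rounds and turns $\rho_{l-1}$ into $\rho_l$. It also returns
\begin{itemize}
\item an estimate $B_l$ of the clairvoyant debt;
\item a vector $s_l$ of surplus rates and a vector $b_l$ of buffer sizes;
\item a function $\hat c_l(S)$, which estimates the rate at which service can be moved into or out of a set $S$ of arms.
\end{itemize}

Let $\ell_j:=\Lambda^92^j$. Epoch $j\ge1$ consists of the rounds in $[\ell_j,2\ell_j)$. Steps $1,\dots,j+1$ need only rounds before $\ell_j$. At the start of the epoch, set $p_l:=2^{l-1}/(2^{j+1}-1)$ for $1\le l\le j+1$, and
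\begin{equation}\label{eq:epoch}
s:=\sum_lp_ls_l,\qquad \hat c:=\sum_lp_l\hat c_l,\qquad a:=k+\frac s4-2^{1-j}\Big(\sum_lB_l\Big)\one .
\end{equation}
During the epoch, the shadow runs the tracker of Lemma~\ref{lem:track} with inputs $(a,\,C_2b_j,\,\hat c/16)$, where $C_2$ is an absolute constant. Before round $\ell_1$ its proposals are arbitrary.

For the second difficulty, an arm relies on the shadow only while its credit $-D_i(t)$ is at most a \emph{safety stock} $\tau_i(t)$. Put $\sigma_l:=C_2\Lambda^5b_l$. Let $\tau(t):=\sigma_1+\dots+\sigma_{j+1}$ in epoch $j$, and $\tau(t):=0$ before round $\ell_1$. With $\eta:=\sqrt{mT/N}$, the \emph{price} of arm $i$ is
\begin{equation}\label{eq:price}
\lambda_i(t):=\mathrm{clip}\Big(1+\frac{D_i(t)+\tau_i(t)}{\eta}\Big),
\end{equation}
where $\mathrm{clip}$ is the projection onto $[0,1]$. All arms that are short of their stock have price $1$, so they tie at the largest possible index in Alg.~\ref{alg}. The shadow is used only to break ties.

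\begin{algorithm}[h]
\caption{TS-Shadow}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\mathcal N$, $m$, $k$, the weights $w_i$ and the horizon $T$.
\STATE Set $\alpha_i=\beta_i=1$ for all $i$.
\FOR{$t=0,\dots,T-1$}
\STATE If $t=\ell_j$, complete steps $1,\dots,j+1$ and restart the tracker using (\ref{eq:epoch}).
\STATE Observe $Z(t)$ and obtain the shadow's proposal.
\STATE Draw $\theta_i(t)\sim\mathrm{Beta}(\alpha_i,\beta_i)$ independently, and give arm $i$ the index $\max\{\lambda_i(t),w_i\theta_i(t)\}$.
\STATE Pull the $\min\{m,|Z(t)|\}$ available arms of largest index, breaking ties in favor of the proposal.
\STATE For each pulled arm, add $X_i(t)$ to $\alpha_i$ and $1-X_i(t)$ to $\beta_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Results and Proofs}\label{sec:results}

\subsection{Fairness Satisfaction}

\begin{theorem}\label{thm:fair}
For every $P_Z$, every feasible $k$ and all mean rewards, with probability at least $1-(NT)^{-2}$, TS-Shadow satisfies
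\[
Q_i(t)\le\Lambda^{11}\,(B_t^*+m)\qquad\text{for all } i\in\mathcal N\text{ and all } t\le T,
\]
where $\Lambda=O(\ln(2NT))$.
\end{theorem}

\begin{proof}[Proof Sketch]
Run any rule alongside the clairvoyant on $2n$ rounds, and join the arms on which they disagree by edges. The rule's service to a set $S$ fluctuates like a random walk. The clairvoyant must either cancel this fluctuation through edges leaving $S$ or store it as credit and debt inside $S$. This gives
\[
\text{variance}(S)\ \le\ C\cdot\text{buffer}(S)\cdot\text{cut}(S)\qquad\text{for all } S .
\]
The inequality no longer refers to the future. We show that $\widetilde O(n)$ samples suffice to learn a rule that satisfies it, with a bias small enough to be corrected along the rule's own edges. Conversely, the inequality lets an online tracker cancel fluctuations on all dyadic time scales at once. The surplus collected in one epoch pays for the buffers of the next.
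\end{proof}

\begin{remark}
Estimating service rates from $t$ samples generally leaves errors of order $t^{-1/2}$, and hence debts of order $\sqrt t$, even if $B_t^*$ is polylogarithmic. We never estimate $P_Z$ accurately. We only ensure that the errors lie in directions where they can be corrected.
\end{remark}

\subsection{Regret Bounds}

\begin{theorem}\label{thm:regret}
For every $P_Z$, every feasible $k$ and all mean rewards, TS-Shadow satisfies
\[
\mathcal R(T)=O\Big(\frac{\sqrt{mNT}\,\ln^6(2NT)}{T}\Big).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The algorithm always maximizes the sum of the indices, whatever the shadow proposes. A drift argument then bounds the cumulative regret by $N\eta/2+mT/\eta$, plus the total safety stock, plus the cost of using $\theta_i$ in place of $u_i$. The buffers can be pruned to total size $\widetilde O(\sqrt{mNT})$. The sampling cost has the same order, because the loss from skipping an arm can be charged to the probability of pulling it.
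\end{proof}

\begin{remark}
We do not use the regret analysis of~\cite{huang}. Its bound on the term $B_4$ sums confidence widths using the oracle's pull counts, although those widths are defined by the algorithm's counts.
\end{remark}

\section{Evaluations and Applications}\label{sec:eval}

The evaluations in this section are analytical.

\subsection{Comparison with Virtual Queues}

TSCSF-B pulls the available arms with the largest values of $Q_i(t)/\eta+w_i\theta_i(t)$.

\begin{theorem}\label{thm:lower}
For every large $n$ there is a feasible instance with $N=n+1$, $m=1$ and $T=2n^4$ on which $B_T^*=O(\ln^5N)$. For every $\eta\in(0,\infty]$, TSCSF-B has $\max_{t\le T}\max_iQ_i(t)>n/10$ on this instance with probability $1-O(1/n)$.
\end{theorem}

By Theorem~\ref{thm:fair}, the debt of TS-Shadow on this instance is polylogarithmic in $N$.

\subsection{Tightness of the Upper Bounds}

By the definition of $B_t^*$, Theorem~\ref{thm:fair} is optimal on each instance up to the logarithmic factors and the additive $m$. Theorem~\ref{thm:regret} is optimal in the worst case up to logarithmic factors. Indeed, for $k=0$, no sleeping, $N/m$ an integer at least $8$ and large $T$, every algorithm has cumulative regret $\Omega(\sqrt{mNT})$ on some instance~\cite{toprank}.

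\subsection{Explicit Debt Bounds}

Any upper bound on $B_T^*$, however it is proved, becomes a guarantee for TS-Shadow. Let $k_{\max}:=\max_ik_i$.

\begin{corollary}\label{cor}
With probability at least $1-(NT)^{-2}$, the peak debt of TS-Shadow is
\begin{enumerate}
\item[(a)] $\widetilde O(\sqrt{k_{\max}T}+m)$ on every feasible instance;
\item[(b)] $\widetilde O(1/\epsilon+m)$ if $(1+\epsilon)k$ is feasible, where $0<\epsilon\le1$;
\item[(c)] $\widetilde O(k_{\max}/\xi)$ if $m=1$, the set $Z(t)$ is always a pair, this pair crosses every nontrivial cut with probability at least $\xi>0$, and some rule with mean $k$ picks each member of each pair with probability at least $1/8$.
\end{enumerate}
\end{corollary}

The algorithm is not told which case applies. Case (c) describes tasks that can each go to one of two workers. There $\sum_ik_i=1$, so the Slater margin is zero.

\section{Conclusion}\label{sec:conclusion}

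We showed that a learner for CSMAB-F can be nearly as fair as a clairvoyant scheduler, in every round and on every instance, while keeping nearly minimax regret. We have not optimized the logarithmic factors, and the learning step enumerates all subsets of arms. It remains open whether the same guarantee is attainable in polynomial time, and whether the additive $m$ can be removed.

\appendix
\section{Appendix}\label{sec:app}

\subsection{Notations and Facts}

The letters $C,C_1,C_2$ denote absolute constants that do not depend on $C_0$, and $C$ may change from line to line. The constant $C_0$ is chosen last. Put $\varepsilon_0:=(2NT)^{-10}$. We write \emph{w.h.p.} for ``with probability at least $1-C\varepsilon_0$''. Inequalities, absolute values and maxima of vectors are coordinatewise. The set $S$ ranges over nonempty subsets of $\mathcal N$, and $y(S):=\sum_{i\in S}y_i$.

A \emph{cut function} has the form $c(S)=G(S)+s(S)$. Here $G(S)=\sum_{i\in S,\,i'\notin S}G_{ii'}$ for symmetric weights $G_{ii'}\ge0$, and $s_i\ge0$ is the weight of an edge from $i$ to an extra \emph{ground} vertex. Nonnegative vectors are cut functions, and so are nonnegative combinations of cut functions. We write
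\[
y\preceq c\quad\text{if}\quad |y(S)|\le c(S)\ \text{ for all } S .
\]

Let $x,x'$ be actions for the same set. Pair the arms used only by $x$ with those used only by $x'$, in increasing order. Let $\sw(x,x')$ be the cut function of this matching. Then
\begin{equation}\label{eq:swap}
|(x-x')(S)|\le\sw(x,x')(S)\le\min\{m,|S|\}.
\end{equation}
Keeping the common arms and one arm from each pair gives another action. Its service to $S$ is within $\sw(x,x')(S)$ of both $x(S)$ and $x'(S)$.

A \emph{successor} of a rule $\rho$ is a randomized map from $(Z,x)$ to an action $x'$ for $Z$. When $x$ is drawn by $\rho$, it defines a new rule and a \emph{swap graph} $G=\E\,\sw(x,x')$. We put $M_\rho(S):=\E[(x-k)(S)^2]$.

For a vector $b\ge\one$ and a cut function $c$, a \emph{$(b,c)$-noise} is a random $e\in[-1,1]^N$ with $\E e=0$ and $\E[e(S)^2]\le b(S)c(S)$ for all $S$.

\medskip\noindent\textbf{Fact 1 (Max-flow min-cut).} If $y\preceq G+s$, then $y_i=\sum_{i'}F_{ii'}+g_i$ with $F_{ii'}=-F_{i'i}$, $|F_{ii'}|\le G_{ii'}$ and $|g|\le s$.

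After cancelling cycles, this flow consists of paths of total weight at most $\|y\|_1$, each using at most two ground edges. So we may assume $\|g\|_1\le2\|y\|_1$. Consequently, if $y\preceq c+b$ for a vector $b\ge0$, then $y=f+r$ with $f\preceq c$, $|r|\le b$ and $\|r\|_1\le2\|y\|_1$.

\medskip\noindent\textbf{Fact 2 (R\"acke~\cite{racke}).} For each cut function $c$ with positive ground weights, there is a family $\mathcal S(c)$ of at most $(2N)^4$ sets with the following property. If $|y(S)|\le c(S)$ for all $S\in\mathcal S(c)$, then $y\preceq C\ln(2N)\,c$.

R\"acke's theorem gives a convex combination of decomposition trees that embeds in the graph with congestion $O(\ln(2N))$, where each tree edge has the capacity of the cut it induces. By Carath\'eodory's theorem, $(N+1)^2$ trees suffice. Take $\mathcal S(c)$ to be their cuts. A demand that respects these cuts can be routed in every tree.

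\medskip\noindent\textbf{Fact 3 (Chernoff bound).} Let $\hat\mu$ be the average of $n$ i.i.d.\ variables in $[0,R]$ with mean $\mu$. With probability at least $1-2e^{-v}$, both $\hat\mu\le2\mu+CRv/n$ and $\mu\le2\hat\mu+CRv/n$. Taking $v=\Lambda|S|$ permits a union bound over all $S$.

\medskip\noindent\textbf{Fact 4 (Beta distributions).} For integers $0\le q\le n$, let $Y\sim\mathrm{Beta}(q+1,n-q)$, with $Y=1$ if $q=n$. Then $\Pr(Y\ge u)=\Pr(\mathrm{Bin}(n,u)\le q)$. If $U$ is uniform on $[0,1]$ and independent of $Y$, then $YU^{1/(n+1)}\sim\mathrm{Beta}(q+1,n-q+1)$.

\subsection{Proof of Theorem~\ref{thm:fair}}

The shadow is built from the next two lemmas, which are proved in Sec.~\ref{sec:lemmas}. Neither procedure uses $P_Z$.

\begin{lemma}[Learning step]\label{lem:learn}
Let $\rho$ be a rule, and let $n\ge2$ be a power of two with $\Lambda^5n\le T$. From $\Lambda^5n$ fresh availability sets one can compute a successor of $\rho$, a number $B\ge m$, a cut function $\hat c$, and vectors $s,b$ with
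\[
\tfrac Bn\one\le s\le\big(1+\tfrac{2B}n\big)\one,\qquad \one\le b\le C\Lambda^3ns,\qquad \|b\|_1\le N+C\sqrt{mNT}.
\]
Let $\bar x'$ be the mean of the new rule, let $G$ be the swap graph, and let $c=G+s$. Then w.h.p.:
\begin{enumerate}
\item[(a)] $B\le16(B^*_{2n}+m)$;
\item[(b)] $\bar x'-\big(k+s-\frac{2B}n\one\big)\preceq c/12$;
\item[(c)] $M_\rho(S)\le C\,b(S)c(S)$ for all $S$;
\item[(d)] $c/2\le\hat c\le2c$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Tracker]\label{lem:track}
Let a vector $a$, a vector $b\ge\one$ and a cut function $c$ be given. Suppose that for each $y\preceq c$ there is a rule with $\E x\ge a+y$ for which $x-\E x$ is a $(b,c)$-noise. Then an online scheduler with inputs $(a,b,c)$ chooses actions $x_t$ such that, with probability at least $1-\varepsilon_0$,
\[
\sum_{t_0\le t<t_1}x_t\ \ge\ (t_1-t_0)\,a-\Lambda^5b\qquad\text{for all } 0\le t_0\le t_1\le T .
\]
\end{lemma}

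The theorem is trivial for $t\le\ell_1$, so assume $T>\ell_1$. Fix an epoch $j$. Condition on the data of steps $1,\dots,j+1$, and assume that these steps succeeded. The availability sets of the epoch are still i.i.d. Use the notation (\ref{eq:epoch}), and put $G=\sum_lp_lG_l$ and $c=G+s$. We first verify the hypothesis of Lemma~\ref{lem:track} for $(a,C_2b_j,\hat c/16)$.

\paragraph{The mean.}
Given $Z$, draw $x^0$ by $\rho_0$, and draw $x^1,\dots,x^{j+1}$ by the learned successors in turn. Independently pick a level $l$ with probability $p_l$. The mean of $(x^{l-1}+x^l)/2$ is $\bar x=\sum_{l=0}^{j+1}q_l\E x^l$, where $q_0=p_1/2$ and $p_l/2\le q_l\le3p_l/2$ for $l\ge1$. Use (b), the bound $\E x^0\ge k-\one$, and $p_l2^{1-l}\le2^{-j}$ to get
\[
\bar x\ \ge\ k+\frac s2-2^{1-j}\Big(\sum_lB_l\Big)\one+v\ =\ a+\frac s4+v\qquad\text{for some } v\preceq c/8 .
\]
Let $y\preceq\hat c/16$. By (d), $y-v\preceq c/4$. Fact 1 represents $y-v$ by a flow with $|F_{ii'}|\le G_{ii'}/4$ and $|g|\le s/4$.

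Define an action $x$ as follows. Keep the arms common to $x^{l-1}$ and $x^l$. From each pair $\{i,i'\}$ of their matching, keep $i$ with probability $1/2+F_{ii'}/G_{ii'}$, and keep $i'$ otherwise. This pair occurs with probability $G_{ii'}$. Hence
\[
\E x=\bar x+(y-v-g)\ge a+y .
\]

\paragraph{The variance.}
By the triangle inequality along the chain,
\[
|(x-x^{j-1})(S)|\le\sum_{l'\ge\min\{l,j\}}\sw(x^{l'-1},x^{l'})(S).
\]
We have $\Pr(\min\{l,j\}\le l')\le4p_{l'}$ for each $l'$, so the right side has mean at most $4G(S)$. The left side is at most $|S|$. By (c) for step $j$, (d), and $c_j\le4c$,
\[
\mathrm{Var}\,x(S)\le2M_{\rho_{j-1}}(S)+8|S|\,G(S)\le C_2\,b_j(S)\,\hat c(S)/16
\]
for a suitable $C_2$. Thus Lemma~\ref{lem:track} applies.

\paragraph{The debts.}
There are at most $\log_2T$ steps and at most $\log_2T$ epochs. With probability at least $1-(NT)^{-2}$ they all succeed, which we now assume. Put
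\[
K_j:=2\Lambda^9\sum_{l\le j+1}B_l,\qquad \Delta_j:=\max_i\big(D_i(\ell_j)+\sigma_{j,i}\big)^+ .
\]
Fix an arm $i$ and a time $t\le T$ in $[\ell_j,2\ell_j]$. Let $t_0\in[\ell_j,t]$ be minimal such that $\lambda_i=1$ throughout $[t_0,t)$. In these rounds, arm $i$ is pulled whenever the shadow proposes it. Lemma~\ref{lem:track} therefore gives
\[
D_i(t)\le D_i(t_0)+\sigma_{j,i}+K_j-(t-t_0)s_i/4 .
\]
If $t_0>\ell_j$, then $\lambda_i(t_0-1)<1$, so $D_i(t_0)\le1-\sigma_{j,i}-\sigma_{j+1,i}$. If $t_0=\ell_j$, then $D_i(t_0)+\sigma_{j,i}\le\Delta_j$. Moreover,
\[
\ell_js/4\ \ge\ \Lambda^92^{j+1}s_{j+1}/16\ \ge\ \sigma_{j+1}.
\]
In both cases $D_i(t)\le\Delta_j+K_j+1$, and taking $t=2\ell_j$ gives $\Delta_{j+1}\le\Delta_j+K_j+1$.

Finally, $\Delta_1\le C\Lambda^9B_1$. Since $2^{j+2}\le t$, (a) gives $B_l\le16(B_t^*+m)$ for $l\le j+1$. Hence
\[
D_i(t)\le C\Lambda^9(j+1)^2(B_t^*+m)\le\Lambda^{11}(B_t^*+m).\tag*{$\square$}
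\]

\subsection{Proof of Theorem~\ref{thm:regret}}

Assume $N\le mT$, since otherwise $T\mathcal R(T)\le mT\le\sqrt{mNT}$. Let $d_i(t)=\one[i\in A(t)]$ and $Y_i(t)=D_i(t)+\tau_i(t)$, with $\tau(T):=\tau(T-1)$. Define
\[
\Psi_i(y):=\int_{-\infty}^y\big(\mathrm{clip}(1+v/\eta)-w_iu_i\big)^+dv,\qquad
V_i(t):=\max\{\lambda_i(t),w_iu_i\}=w_iu_i+\Psi_i'(Y_i(t)).
\]
The vector $Y(t)$ is determined before round $t$, and $i\in A^*(t)$ with conditional probability at least $k_i$. Therefore
\[
T\mathcal R(T)\le\underbrace{\E\sum_{t,i}\Psi_i'(Y_i(t))\,(d_i(t)-k_i)}_{R_1}
+\underbrace{\E\sum_t\Big(\sum_{i\in A^*(t)}V_i(t)-\sum_{i\in A(t)}V_i(t)\Big)}_{R_2}.
\]

\paragraph{Bound $R_1$.}
The derivative $\Psi_i'$ lies in $[0,1]$ and is $1/\eta$-Lipschitz. So
\[
\Psi_i(Y_i(t+1))\le\Psi_i(Y_i(t))+\Psi_i'(Y_i(t))(k_i-d_i(t))+\frac{(k_i-d_i(t))^2}{2\eta}+\tau_i(t+1)-\tau_i(t).
\]
Sum this over $i$ and $t$, using $\Psi_i\ge0$, $\Psi_i(0)\le\eta/2$ and $\|k-d(t)\|_2^2\le2m$. The bound on $\|b\|_1$ in Lemma~\ref{lem:learn} holds surely, so
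\[
R_1\le N\eta/2+mT/\eta+\E\|\tau(T)\|_1\le C\Lambda^6\sqrt{mNT}.
\]

\paragraph{Bound $R_2$.}
Generate each arm's sequence of rewards in advance. Let $q_{i,n}$ be the sum of its first $n$ rewards, and let $F_{i,n}$ be the distribution function of $\mathrm{Bin}(n,u_i)$ evaluated at $q_{i,n}$. Then $\Pr(F_{i,n}\le v)\le v$, and so
\begin{equation}\label{eq:pvalue}
\E\big[F_{i,n}^{-1}\one[F_{i,n}\ge\varepsilon_0]\big]\le1+\ln(1/\varepsilon_0)\le\Lambda .
\end{equation}
Put $\gamma_n=\sqrt{\Lambda/(n+1)}$. By Fact 4, each tail of a posterior sample after $n$ pulls is a tail of the difference of two independent binomials. Hoeffding's inequality shows that the sample is more than $\gamma_n$ away from $u_i$ with probability at most $2e^{-\Lambda}$.

Let $\mathcal E$ be the event that $|\theta_i(t)-u_i|\le\gamma_{h_i(t)}$ and $F_{i,n}\ge\varepsilon_0$ for all $i$ and all $t,n<T$. A union bound gives $\Pr(\mathcal E^c)\le1/(mT)$, so $\mathcal E^c$ contributes at most $1$ to $R_2$.

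Rounds with $|Z(t)|\le m$ contribute nothing. In any other round, for $i\in Z(t)$, let $\zeta_i$ be the $m$-th largest index among the other available arms. Put $g_i=(u_i-\zeta_i/w_i)^+$, with $g_i=0$ if $w_i=0$. Let $\zeta$ be the least index in $A(t)$. On $\mathcal E$:
\begin{itemize}
\item If $i\in A(t)$, then $\zeta-V_i\le|\theta_i-u_i|\le\gamma_{h_i}$.
\item If $i\in Z(t)\setminus A(t)$, then $\zeta_i=\zeta\ge\max\{\lambda_i,w_i\theta_i\}$, so $V_i-\zeta\le g_i\le\gamma_{h_i}$.
\end{itemize}
Since $|A^*(t)|=|A(t)|$, the round contributes at most
\begin{equation}\label{eq:loss}
\sum_{i\in A(t)}\gamma_{h_i(t)}+\sum_{i\in A^*(t)}\min\{\gamma_{h_i(t)},g_i\}.
\end{equation}
Let $n_0=\lceil mT/N\rceil$. The terms with $h_i(t)\ge n_0$ total at most $2mT\gamma_{n_0}$. The remaining terms of the first sum total at most $N\sum_{n<n_0}\gamma_n$.

For the second sum, condition on the past, on $Z(t)$ and on the other arms' samples, and let $n=h_i(t)$. If $g_i>0$, arm $i$ is pulled whenever $\theta_i>u_i-g_i$. By Fact 4 this has probability at least
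\[
F_{i,n}\big(1-(1-g_i)^{n+1}\big)\ \ge\ \tfrac12F_{i,n}\min\{1,(n+1)g_i\}\ \ge\ \frac{F_{i,n}}{2\gamma_n}\min\{\gamma_n,g_i\}.
\]
The last step uses $\gamma_n\ge1/(n+1)$. So the term of arm $i$ in (\ref{eq:loss}) is at most $2\gamma_n/F_{i,n}$ times the conditional probability of pulling it. Arm $i$ is pulled at most once while $h_i=n$. By (\ref{eq:pvalue}), these terms have expected total at most $2\Lambda\gamma_n$ on $\mathcal E$ for each $i$ and $n$. Altogether,
\[
R_2\le1+2mT\gamma_{n_0}+(1+2\Lambda)N\sum_{n<n_0}\gamma_n\le C\Lambda^{3/2}\sqrt{mNT}.\tag*{$\square$}
\]

\subsection{Proof of Corollary~\ref{cor} and Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm:fair} it suffices to bound $B_T^*$. A rule with mean $\bar x$ satisfies $\E e^{\nu(k_i-x_i)}\le\exp(\nu k_i-\bar x_i(1-e^{-\nu}))$ for $\nu>0$.

In case (a), this is at most $e^{\nu^2k_{\max}/2}$. The maximal inequality and a union bound give $B_T^*\le(1+\ln N)/\nu+\nu k_{\max}T/2$, and we optimize $\nu$. In case (b), it is at most $1$ for $\nu=\epsilon$, so $B_T^*\le(1+\ln N)/\epsilon$.

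In case (c), let $c$ have edge weights $P_Z(\{i,i'\})/8$ and no ground weights. For $y\preceq c$, take the flow of Fact 1 and shift the given rule's probabilities by $F_{ii'}/P_Z(\{i,i'\})$. The new rule has mean $k+y\le2k$. For $S\ne\mathcal N$ we have $c(S)\ge\xi/8$, so
\[
\mathrm{Var}\,x(S)\le2k_{\max}|S|\le b(S)c(S),\qquad\text{where } b=(16k_{\max}/\xi)\one .
\]
For $S=\mathcal N$ the variance is zero. Also $b\ge\one$, because $\xi\le8k_{\max}$. Lemma~\ref{lem:track} with $a=k$ gives $B_T^*\le16\Lambda^5k_{\max}/\xi+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Number the arms $0,\dots,n$, and let $Z(t)=\{e-1,e\}$ with $e$ uniform in $\{1,\dots,n\}$. Let $k$ be the mean of the rule that picks $e$ with probability $7/8$. Thus $k_0=1/(8n)$, $k_n=7/(8n)$, and $k_i=1/n$ otherwise. Let $u_i=1$ and $w_i=1-i/(2n)$. The preceding proof, with $\xi=1/n$, gives $B_T^*=O(\ln^5N)$.

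Let $t^*$ be the first time some debt exceeds $n/10$, and consider a round with $n^4\le t<t^*$. Write $\nabla_e=Q_e-Q_{e-1}$. Let $q_e$ be the conditional probability that TSCSF-B picks $e$ from $\{e-1,e\}$, and let $\bar q$ be the average of the $q_e$.

If $\nabla_e\le0$, then $e$ is picked only if $\theta_{e-1}\le1-1/(2n)$. Here $\theta_i\sim\mathrm{Beta}(h_i+1,1)$ and $h_i\ge n^3/8-n$, so $q_e\le e^{-n}$. In particular, at most $n(1-\bar q)+ne^{-n}$ edges have $\nabla_e\le0$.

If $2\le e\le n-1$ and $\nabla_{e-1},\nabla_e>0$, then arms $e-1$ and $e$ are both in debt and have equal quotas. So $\nabla_e$ is a positive integer. These two observations give
\[
\sum_eq_e\nabla_e\ge n(2\bar q-1)-3 .
\]
Hence the conditional drift of $\frac12\sum_iQ_i^2$ is at most
\[
\frac1n\sum_e\Big(\frac78-q_e\Big)\nabla_e+\frac12\Big(1+\frac1n\Big)\ \le\ 1.6-2\bar q+\frac4n ,
\]
where we used $\sum_e\nabla_e\le Q_n\le n/10$. The conditional drift of $\sum_iiD_i$ is $7/8-\bar q$. So $H:=\frac12\sum_iQ_i^2-2\sum_iiD_i$ has drift at most $-0.1$ for large $n$.

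Since $\sum_iD_i=0$, we have $|H|\le Cn^3$ up to time $t^*$. Optional stopping gives $\E(t^*-n^4)^+\le Cn^3$, and Markov's inequality gives $\Pr(t^*>2n^4)\le C/n$.
\end{proof}

\subsection{Proof of Lemmas}\label{sec:lemmas}

\subsubsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:moment}
Let $b,c>0$ be numbers, and let $Y_1,Y_2,\dots$ be i.i.d.\ in $[-b,b]$. If $\E|Y_1+\dots+Y_\ell|\le\ell c+b$ for every power of two $1\le\ell\le b/c$, then $\E Y_1^2\le258\,bc$.
\end{lemma}

\begin{proof}
If $b<c$, then $\E Y_1^2\le b^2\le bc$. Otherwise take a power of two $\ell\in(b/2c,\,b/c]$. Let $X$ be the sum and $V=\E X^2\ge\ell\,\E Y_1^2$. Then $\E|X|\le2b$ and
\[
\E X^4\le8(\E X)^4+8\E(X-\E X)^4\le32V(V+b^2).
\]
H\"older's inequality $V^3\le(\E|X|)^2\,\E X^4$ now gives $V\le129b^2$. Divide by $\ell$.
\end{proof}

For given $n$ and $B\ge1$, define
\[
\mathcal Z:=\big\{z\in[0,1]^N:\ \|z\|_1\le m,\ z\ge k-\tfrac Bn\one\big\},\qquad s_z:=z-k+\tfrac{2B}n\one .
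\]
For $z\in\mathcal Z$ we have $s_z\ge\frac Bn\one$ and $|(z-k)(S)|\le\min\{m,s_z(S)\}$.

\begin{lemma}[Cut inequality]\label{lem:cut}
Let $n\ge2$ be a power of two and $B\ge\max\{1,B^*_{2n}\}$. Every rule $\rho$ has a successor with mean $z^*\in\mathcal Z$ and swap graph $G^*$ such that, with $s^*=s_{z^*}$ and $c^*=G^*+s^*$,
\[
M_\rho(S)\le Cn\,s^*(S)\,c^*(S)\qquad\text{for all } S .
\]
\end{lemma}

\begin{proof}
Let $x_1^*,\dots,x_{2n}^*$ attain $\OPT$ on i.i.d.\ sets $Z_1,\dots,Z_{2n}$. Let $D(t)=tk-\sum_{r\le t}x_r^*$, so that $\E D(t)^+\le B\one$. Put $H=n(2n+1)\le3n^2$, and draw an independent index $J$ with $\Pr(J=t)=(2n-t+1)/H$.

Given $Z$, the successor ignores $x$ and samples from the law of $x_J^*$ conditional on $Z_J=Z$. Its mean satisfies
\[
z^*-k=-\frac1H\sum_{t=1}^{2n}\E D(t)\ge-\frac Bn\one ,
\]
so $z^*\in\mathcal Z$. Since $|D|=2D^+-D$, we also get
\begin{equation}\label{eq:abs}
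\sum_{t=1}^{2n}\E|D(t)|\le4nB\one+H(z^*-k)\le3n^2s^* .
\end{equation}

Now apply $\rho$ independently to each $Z_t$, which gives i.i.d.\ actions $x_t$. For $\ell\le n$ and $0\le t_0<n/2$, (\ref{eq:swap}) gives
\[
\Big|\sum_{t=t_0+1}^{t_0+\ell}(x_t-k)(S)\Big|\le\sum_{t=t_0+1}^{t_0+\ell}\sw(x_t,x_t^*)(S)+|D(t_0)|(S)+|D(t_0+\ell)|(S).
\]
The mean of the left side does not depend on $t_0$. Each $t$ that occurs here is at most $3n/2$, so $\Pr(J=t)\ge1/(6n)$, and it lies in at most $\ell$ windows. Average over $t_0$ and use (\ref{eq:abs}). The left side then has mean at most $12\ell G^*(S)+12ns^*(S)$.

Apply Lemma~\ref{lem:moment} with $b=12ns^*(S)\ge|S|$ and $c=12c^*(S)$, noting that $b/c\le n$.
\end{proof}

\begin{lemma}[From single sets to all sets]\label{lem:noise}
Let $b\ge\one$, let $c$ be a cut function, and let $0<\epsilon\le1$ and $\ell\ge1$. Put
\[
c'=\epsilon\ell c+\Lambda^3b/\epsilon,\qquad \Phi(y)=\sum_{S\in\mathcal S(c')}\cosh\frac{\Lambda^2y(S)}{c'(S)} .
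\]
\begin{enumerate}
\item[(i)] $\E\Phi(y+e)\le\exp(\Lambda/4\ell)\,\Phi(y)$ for every $y$ and every $(b,c)$-noise $e$.
\item[(ii)] If $\Phi(y)\le\exp(\Lambda)$, then $y\preceq c'$.
\item[(iii)] A sum $y$ of $\ell$ independent $(b,c)$-noises satisfies $y\preceq c'$ with probability at least $1-\varepsilon_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $c'(S)\ge\Lambda^3|S|$ and $c'(S)^2\ge4\ell\Lambda^3b(S)c(S)$. So $\Lambda^2e(S)/c'(S)$ lies in $[-1,1]$, has mean zero, and has variance at most $\Lambda/(4\ell)$. Part (i) follows from $\exp(v)\le1+v+v^2$ on $[-1,1]$. In (ii), $|y(S)|\le2c'(S)/\Lambda$ on $\mathcal S(c')$, and Fact 2 applies. Part (iii) follows from (i), (ii) and Markov's inequality, since $\Phi(0)\le(2N)^4$.
\end{proof}

\begin{lemma}[Imitation]\label{lem:imitate}
Contexts are i.i.d.\ from an unknown distribution on a finite set, and each has a compact set of decisions. We are given finitely many \emph{tests} $\psi=\kappa_\psi+\varphi_\psi$. Here $\kappa_\psi$ is a constant, and $\varphi_\psi$ is a continuous function of context and decision with $|\varphi_\psi|\le1/(2\nu)$. Let $\pi_\psi>0$ have sum at most $1$.

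Suppose some randomized decision map has $\E\psi\le0$ for all tests. Then from $n'$ contexts one can compute a randomized decision map that, with probability at least $1-2\varepsilon_0$, satisfies
\[
\E\psi\le2\nu\,\E\varphi_\psi^2+\frac{2\ln(1/(\pi_\psi\varepsilon_0))}{\nu n'}\qquad\text{for all tests.}
\]
\end{lemma}

\begin{proof}
Process the contexts in order. Let $W_\psi$ be the running product of the factors $(1+\nu\varphi_\psi)\exp(\nu\kappa_\psi)$. At each context, take the decision that minimizes the new value of $\sum_\psi\pi_\psi W_\psi$. The assumed map would give each factor mean at most $\exp(\nu\E\psi)\le1$, so this sum is a supermartingale. With probability at least $1-\varepsilon_0$, all final values satisfy $W_\psi\le1/(\pi_\psi\varepsilon_0)$.

Let $\E_r$ denote expectation over a fresh context under the greedy map used at position $r$. For $|v|\le1/2$ we have $(1+v)^{-1}\le1-v+2v^2$. Hence
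\[
W_\psi^{-1}\exp\Big(\sum_r\E_r\big[\nu\psi-2\nu^2\varphi_\psi^2\big]\Big)
\]
is also a supermartingale. With probability at least $1-\varepsilon_0$, its final value is at most $1/(\pi_\psi\varepsilon_0)$ for all tests. Multiply the two bounds, and output the uniform mixture of the $n'$ greedy maps.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:learn}}

Put $n'=\Lambda^4n$ and $\delta=1/48$. A \emph{batch} consists of $n'$ fresh availability sets, each with an independent action $x$ drawn by $\rho$. We use five batches and $2n\Lambda$ further sets. Write $M=M_\rho$ and $\bar x=\E x$.

\paragraph{Estimating the clairvoyant debt.}
Let $O$ be the value of $\OPT$ on $2n$ i.i.d.\ sets, and let $o$ be the least number with $\Pr(O\le o)\ge1/4$. We claim that $\E O\le4(o+1)$. Cut the sequence into pieces, ending a piece as soon as its own $\OPT$ exceeds $o$. One round raises $\OPT$ by at most $1$, and schedules can be concatenated. So $O$ is at most $o+1$ times the number of pieces. Given the past, each piece is ended with probability at most $3/4$. The expected number of pieces is thus at most $4$, which proves the claim.

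Let $\hat o$ be a median of $\Lambda$ independent copies of $O$, and set $B=4(\hat o+m)$. By the inequalities of Markov and Hoeffding, $o\le\hat o\le4\E O$ w.h.p. This gives (a) and $B\ge B_{2n}^*$. We condition on such a $B$.

\paragraph{Estimating the moments.}
Let $\hat x$ and $\hat M(S)$ be the averages of $x$ and $(x-k)(S)^2$ over one batch. The latter variable is at most $m|S|$, and $B\ge m$. By Fact 3, w.h.p., for all $S$,
\begin{equation}\label{eq:M}
\hat M(S)\le2M(S)+B|S|^2/n,\qquad M(S)\le2\hat M(S)+B|S|^2/n .
\end{equation}
Note that $B|S|^2/n\le|S|\,s_z(S)\le n\,s_z(S)^2$ for every $z\in\mathcal Z$.

Now let $z\in\mathcal Z$ and a cut function $\tilde c\ge s_z$ be independent of this batch, and suppose $M(S)\le Cn\,s_z(S)\tilde c(S)$ for all $S$. Then $x-\bar x$ is a $(Cns_z,\tilde c)$-noise. Lemma~\ref{lem:noise}(iii) with $\epsilon=\delta/2$ gives, w.h.p.,
\begin{equation}\label{eq:mean}
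\hat x-\bar x\ \preceq\ \frac\delta2\tilde c+\frac{2C}{\delta\Lambda}s_z\ \le\ \delta\tilde c .
\end{equation}

\paragraph{Imitating the clairvoyant.}
Apply Lemma~\ref{lem:imitate} to a second batch. A context is a pair $(Z,x)$. A decision is an action $x'$ for $Z$ together with a vector $z\in\mathcal Z$. Write $\chi=\sw(x,x')+s_z$. For each $S$, both signs, and each $\omega\in\{1,\frac12,\frac14,\dots,\frac1{2n}\}$, the tests are
\[
\psi_S^\pm=\pm(x'-x-z+\hat x)(S)-\delta\chi(S),\qquad
\psi_S^\omega=\sqrt{\frac{\omega\hat M(S)}{C_1n}}-\omega\chi(S)-s_z(S).
\]

Consider the successor of Lemma~\ref{lem:cut} with $z=z^*$. It has $\E\psi_S^\pm=\pm(\hat x-\bar x)(S)-\delta c^*(S)\le0$ by (\ref{eq:mean}). By (\ref{eq:M}), $\hat M(S)\le C_1n\,s^*(S)c^*(S)$ for a suitable $C_1$. So $\E\psi_S^\omega\le0$ by the inequality of arithmetic and geometric means. The hypothesis of Lemma~\ref{lem:imitate} therefore holds w.h.p.

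Take the variable parts of the tests to be
\begin{align*}
\varphi_S^\pm&=\pm\big(x'-x-(z-k)\big)(S)-\delta\,\sw(x,x')(S)-\delta(z-k)(S),\\
\varphi_S^\omega&=-\omega\,\sw(x,x')(S)-(1+\omega)(z-k)(S).
\end{align*}
They satisfy $|\varphi_S^\pm|\le\min\{4m,2\chi(S)\}$ and $|\varphi_S^\omega|\le\min\{3m,\omega\chi(S)+s_z(S)\}$. Choose $\nu=\delta/(16m)$ and $\pi_\psi=(2NT)^{-3|S|}$. The last term in Lemma~\ref{lem:imitate} is then at most $\delta B|S|/n$.

Each test is a function of $z$ plus a function of $(x,x')$, and the greedy objective is affine in the tests. So the greedy $z$ can be chosen without looking at the context. Its mean $z^1\in\mathcal Z$ under the output map is therefore known exactly.

Let $\bar x^1$ and $G^1$ be the mean and swap graph of the output successor. Put $s^1=s_{z^1}$ and $c^1=G^1+s^1$. Lemma~\ref{lem:imitate} gives, w.h.p.,
\begin{equation}\label{eq:half}
\bar x^1-\bar x-z^1+\hat x\preceq3\delta c^1,\qquad
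\sqrt{\frac{\omega\hat M(S)}{C_1n}}\le2\big(\omega c^1(S)+s^1(S)\big).
\end{equation}
Since $G^1(S)\le|S|\le ns^1(S)$, the ratio $s^1(S)/c^1(S)$ lies in $[1/(2n),1]$. Take the largest $\omega$ not exceeding this ratio. Together with (\ref{eq:M}), this yields
\begin{equation}\label{eq:learned}
\max\{\hat M(S),M(S)\}\le Cn\,s^1(S)\,c^1(S)\qquad\text{for all } S .
\end{equation}

\paragraph{Cross-fitting.}
We cannot apply (\ref{eq:mean}) with $\tilde c=c^1$, because $c^1$ depends on $\hat x$. Instead, repeat the last two paragraphs on two new batches, obtaining $\bar x^2,z^2,s^2,c^2$. The two runs are independent, and each satisfies (\ref{eq:learned}). So (\ref{eq:mean}) applies to each run's estimate with the other run's cut function. By (\ref{eq:half}), w.h.p.,
\[
\bar x^1-z^1\preceq3\delta c^1+\delta c^2,\qquad \bar x^2-z^2\preceq3\delta c^2+\delta c^1 .
\]
Output the equal mixture of the two successors, and $s=(s^1+s^2)/2$. Then $c=(c^1+c^2)/2$ and $(z^1+z^2)/2=k+s-\frac{2B}n\one$. Averaging the two relations proves (b), since $4\delta=1/12$.

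Let $\hat G$ be the average of $\sw(x,x')$ for this successor over a fifth batch, and set $\hat c=\hat G+s$. Fact 3 has additive error $Cm\Lambda|S|/n'\le s(S)$ here, which proves (d).

\paragraph{Pruning the buffer.}
Let $e=\pm(x-k)$, with a uniform sign and with $x$ uniform over the actions of the first batch. The law of $e$ is known, and $\E[e(S)^2]=\hat M(S)$. By (\ref{eq:learned}) and (d), $e$ is a $(Cns,\hat c)$-noise.

For each power of two $\ell\le T$, let $y_\ell$ be a sum of $\ell$ independent copies of $e$. If $y_\ell\preceq\ell\hat c+C\Lambda^3ns$, use Fact 1 to write $y_\ell=f_\ell+r_\ell$ with
\[
f_\ell\preceq\ell\hat c,\qquad |r_\ell|\le C\Lambda^3ns,\qquad \|r_\ell\|_1\le2\|y_\ell\|_1 .
\]
Otherwise set $r_\ell=0$. Output $b=\one+\max_\ell\E|r_\ell|$.

We always have $\one\le b\le C\Lambda^3ns$. Also $\|e\|_2^2\le2m$, so $\E\|y_\ell\|_1\le\sqrt{2mN\ell}$. Summing over $\ell$ gives $\|b\|_1\le N+C\sqrt{mNT}$.

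By Lemma~\ref{lem:noise}(iii) with $\epsilon=1$, the decomposition fails with probability at most $\varepsilon_0$. Since $|y_\ell(S)|\le T|S|$, we get $\E|y_\ell(S)|\le\ell\hat c(S)+b(S)$. Moreover, $b(S)/\hat c(S)\le C\Lambda^3n\le T$. Lemma~\ref{lem:moment} now gives $\hat M(S)\le258\,b(S)\hat c(S)$. Together with (\ref{eq:M}) and (d), this proves (c). \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:track}}

A \emph{block} is a dyadic interval of rounds inside $[0,T)$. There are at most $2T$ blocks, with at most $1+\log_2T$ distinct lengths. In round $t$, the scheduler has a correction $y_t$ determined by the past. It chooses an action $x_t$ and an error $e_t\in[-1,1]^N$ subject to
\begin{equation}\label{eq:book}
x_t\ge a+y_t+e_t .
\end{equation}
Write $e_I$ for the sum of the errors over the elapsed rounds of block $I$.

\paragraph{Choosing the corrections.}
When block $I$ ends, call it \emph{good} if $e_I\preceq|I|c/\Lambda+\Lambda^4b$. If it is good, use Fact 1 to write $e_I=f_I+r_I$ with $f_I\preceq|I|c/\Lambda$ and $|r_I|\le\Lambda^4b$. Otherwise set $f_I=0$.

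Put $g_I=f_I$ if $|I|=1$, and $g_I=f_I-f_{I'}-f_{I''}$ if $I$ has halves $I',I''$. The amount $g_I$ is cancelled evenly over the next $|I|$ rounds. That is,
\[
y_t=-\sum_Ig_I/|I| ,
\]
where the sum runs over the most recently completed block of each length. Since $g_I\preceq2|I|c/\Lambda$, we always have $y_t\preceq c$.

\paragraph{Choosing the actions.}
Let $\Phi_I$ be the potential of Lemma~\ref{lem:noise} with $\ell=|I|$ and $\epsilon=1/\Lambda$. Let $n_I$ be the number of elapsed rounds of $I$. Subject to (\ref{eq:book}), the scheduler minimizes the new value of
\[
W=\sum_I\exp\Big(-\frac{\Lambda n_I}{4|I|}\Big)\Phi_I(e_I).
\]
The rule assumed for $y_t$ offers the admissible choice $(x,\,x-\E x)$. (If the hypothesis fails and no choice is admissible, the scheduler proposes any action and sets $e_t=0$.)

By Lemma~\ref{lem:noise}(i), $W$ is a supermartingale. By the maximal inequality, with probability at least $1-\varepsilon_0$ it never exceeds $2T(2N)^4/\varepsilon_0\le\exp(3\Lambda/4)$. On this event all blocks are good, by Lemma~\ref{lem:noise}(ii).

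\paragraph{Summing the errors.}
Assume that all blocks are good. Then $g_I=r_{I'}+r_{I''}-r_I$ if $|I|>1$, and $g_I=e_I-r_I$ if $|I|=1$. In both cases $|g_I|\le3\Lambda^4b$.

The interval $[0,t)$ is a disjoint union of maximal blocks, at most one of each length. The sum of $g_I$ over all completed blocks telescopes to the sum of $f_I$ over these maximal blocks. Therefore $\sum_{r<t}(e_r+y_r)$ equals the sum of $r_I$ over the maximal blocks, plus the part of the $g_I$ that has not yet been cancelled. That part is a fraction of one $g_I$ for each length. Hence
\[
\Big|\sum_{r<t}(e_r+y_r)\Big|\le4(1+\log_2T)\Lambda^4b\le\tfrac12\Lambda^5b .
\]
Summing (\ref{eq:book}) over $[t_0,t_1)$ and using this bound at both ends completes the proof. \hfill$\square$

\end{document}
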